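\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Temporal attribute implications\\ up to a change of attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study which constraints on data observed in discrete time can be
  axiomatized by finitely many temporal attribute implications if the
  attributes may be replaced by new ones, computed reversibly from a sliding
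  window. The constraints we consider are the shifts of finite type. We prove
  that an irreducible constraint with more than one history has such an
  axiomatization if and only if it admits two constant histories. We give a
  finite necessary and sufficient condition for all constraints whose
  irreducible components are aperiodic, and another one for arbitrary
  constraints when the unit of time may be enlarged. We show that the growth
  rates of irreducible model classes of finite theories are exactly the Perron
  numbers, and that for finite predictive theories they are exactly the Perron
  numbers which are at least~$2$.
\end{abstract}

\section{Introduction}
Whether a property of data can be described by if-then rules depends on the
attributes in which the data are recorded. The attributes are usually chosen by
an analyst, for instance by discretization or by conceptual
scaling~\cite{GW}. For static data, this freedom removes every restriction:
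any non-empty finite set of admissible records can be put in bijection with a
chain of attribute sets, and such a chain is the class of models of a set of
attribute implications. In this paper, we ask what remains of this observation
for data changing in time.

We work with the logic of Triska and Vychodil~\cite{TV}. Its formulas are
implications such as $\{z^0,z^2\}\Rightarrow\{z^1\}$, where the superscripts
are relative time points and the implication is required to hold under all time
shifts. Models of such formulas are closed under intersections, and so many
simple constraints cannot be expressed. One of them is ``every wet spell and
every dry spell lasts at least two days.'' Suppose, however, that instead of
``it rains today'' we record the attribute $z$ meaning ``it rains today and
tomorrow.'' No information is lost, and the admissible histories become exactly
the models of
\begin{align}
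  \bigl\{\{z^0,z^2\}\Rightarrow\{z^1\},\
  \{z^0,z^3\}\Rightarrow\{z^1,z^2\}\bigr\}.
  \label{eqn:spells}
\end{align}
This suggests the following question. Consider a constraint given by an
arbitrary propositional formula over attributes annotated by time points.
\emph{When can we define new attributes from a sliding window so that the
admissible histories correspond one-to-one to the models of finitely many
implications?} We call such constraints implicational. The requirement of a
one-to-one correspondence is what makes the question difficult. The missing
intersections cannot be added as new histories, so they have to be found among
the histories which are already there.

We obtain three groups of results. First, we answer the question for irreducible
constraints, i.e., those in which any admissible observation can eventually be
followed by any other. Apart from the case of a single history, such a
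constraint is implicational if and only if it admits two histories which are
constant in time. Second, we answer the question for all constraints whose
irreducible components are aperiodic. Here a further obstruction appears: the
components, ordered by reachability, must carry a monotone semilattice
operation with a neutral element. If the unit of time may be enlarged, an
obstruction of this kind is the only one, and no assumption on the components
is needed. Third, we determine how fast the number of finite observations
admitted by a finite theory with an irreducible class of models can grow. The
possible rates are the Perron numbers, while the predictive theories
of~\cite{TV} yield precisely those Perron numbers which are at least~$2$. In
particular, no change of attributes turns~\eqref{eqn:spells} into a predictive
theory.

Sections~\ref{sec:related} and~\ref{sec:prelim} review earlier work and the
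notions we use. Section~\ref{sec:impl} introduces implicational systems and
derives necessary conditions. In Section~\ref{sec:normal} we establish a normal
form of constraints, which we use in Section~\ref{sec:char} to prove that the
conditions are sufficient. Growth rates are treated in
Section~\ref{sec:growth}, and Section~\ref{sec:concl} lists the cases which
remain open.

\section{Related Work}\label{sec:related}
For a fixed set of attributes, the model classes of temporal attribute
implications were described in~\cite{TV} as the algebraic closure systems closed
under time shifts. That paper also axiomatizes entailment and bounds its
complexity. Minimal sets of the implications are studied in~\cite{TV2}, and the
complexity of related Horn fragments of linear temporal logic in~\cite{AKRZ}.
These works do not consider which classes of histories can be brought to
implicational form by a reversible change of attributes. In propositional
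logic, a restricted question of this type is the recognition of sets of clauses
which become Horn after complementing some variables~\cite{Le}.

Our constraints are the shifts of finite type of symbolic dynamics, and our
changes of attributes are topological conjugacies~\cite{LM}. The closest
earlier results concern shifts with an algebraic structure. Kitchens~\cite{Ki}
proved that every group shift is conjugate to the product of a full shift and a
finite system. Salo and T\"orm\"a~\cite{ST} proved the same for Boolean algebras
and described the shifts closed under coordinatewise lattice operations. They
also showed that a given continuous shift-commuting monoid operation can be made
coordinatewise by a conjugacy~\cite[Corollary~3]{ST}. In their terminology, we
ask which shifts of finite type admit the structure of a semilattice with a
neutral element. We are not aware of an earlier treatment of this existence
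problem, or of the corresponding growth rates. The answer differs sharply from
those for groups and Boolean algebras, where all growth rates are integers.

Several of our tools are known. The graph transformations in
Section~\ref{sec:normal} are state splitting and time shifts of states,
see~\cite{LM}, together with the elementary row and column operations on
polynomial matrices which go back to Kim, Roush, and Wagoner and were developed
by Boyle and Wagoner~\cite{BW}, see also~\cite{BS}. The repeated removal of
short loops resembles Lazard elimination~\cite{Re}. Our necessary condition is a
binary version of the fact that shift-commuting maps act monotonically on
irreducible components, cf.~\cite[Proposition~3.14]{CCS}. In
Section~\ref{sec:growth} we use Lind's theorem on Perron numbers~\cite{Li} and
his idea of surrounding the dominant eigendirection by integer vectors.

\section{Preliminaries}\label{sec:prelim}
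We recall the logic from~\cite{TV} and restate standard facts of symbolic
dynamics in its notation. Proofs of these facts can be found in~\cite{LM}.

For a non-empty finite set $Y$ of attributes, let
$\T_Y=\{y^t \mid y\in Y,\ t\in\Z\}$. We call $M\subseteq\T_Y$ a \emph{history}
and $\{y\mid y^t\in M\}$ its \emph{row} at time $t$. We put
$M+i=\{y^{t+i}\mid y^t\in M\}$. A history $M$ has \emph{period} $i\geq1$ if
$M+i=M$, and it is a \emph{constant} if it has period $1$. A \emph{theory}
$\Sigma$ is a set of formulas $A\Rightarrow B$ with finite
$A,B\subseteq\T_Y$. Its class of models $\Mod(\Sigma)$ consists of all $M$ such
that $A+i\subseteq M$ implies $B+i\subseteq M$ for all
$A\Rightarrow B\in\Sigma$ and $i\in\Z$. This class contains $\T_Y$ and is closed
under arbitrary intersections and time shifts. A theory is \emph{predictive}
if, in each of its formulas, $A$ and $B$ are non-empty and no time point in $A$
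exceeds a time point in $B$.

A \emph{system} is a non-empty set of histories which is closed under time shifts
and closed in the product topology. It is \emph{of finite type} if it consists
of all histories satisfying all time shifts of one propositional formula with
variables in $\T_Y$. A map from a system to histories over some set of
attributes is \emph{local} if it is continuous and commutes with time shifts.
Equivalently, the row of the image at time $t$ is a fixed function of the rows
of the argument within a bounded distance of $t$. An injective local map is
called a \emph{recoding}. Its inverse is local, and it maps systems of finite
type to systems of finite type. We write $\X\cong\X'$ if there is a recoding of
$\X$ onto $\X'$.

A system is \emph{irreducible} if, for any two finite blocks of consecutive rows
occurring in it, some history of the system contains the first block and later
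the second one. Local maps preserve irreducibility. Up to recoding, the systems
of finite type are the non-empty sets of bi-infinite walks in finite directed
graphs without parallel edges. The walks inside one strongly connected component
containing an edge form a \emph{component} of the system. The components are
irreducible and pairwise disjoint, periodic histories are dense in each of them,
and every irreducible subsystem lies in one of them. The \emph{period} of a
component is the greatest common divisor of the lengths of its cycles, and the
component is \emph{aperiodic} if this number is $1$. A component containing a
constant is aperiodic, and the product of two aperiodic components is
irreducible.

For components $C,D$, we put $C\leq D$ if $D$ is reachable from $C$ in the
graph. Equivalently, some history of the system agrees with a member of $C$ at
all sufficiently early times and with a member of $D$ at all sufficiently late
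times. The resulting ordered set is denoted by $P(\X)$. Components, their
periods, and their order are preserved by recodings.

The \emph{growth rate} of a system is $\lim_{n}N_n^{1/n}$, where $N_n$ is the
number of blocks of $n$ consecutive rows occurring in it. It is preserved by
recodings. If the adjacency matrix of a strongly connected graph has a positive
eigenvector, then the corresponding eigenvalue is the growth rate of its system
of walks. A \emph{Perron number} is a real algebraic integer $\lambda\geq1$
which is greater than the absolute values of all its other conjugates. By the
Perron--Frobenius theorem and Lind's theorem~\cite{Li}, the Perron numbers are
exactly the spectral radii of \emph{primitive} integer matrices, i.e., of
non-negative square integer matrices having a positive power.

\section{Implicational Systems}\label{sec:impl}
In this section, we formalize our question and show which properties of model
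classes survive recoding.

\begin{definition}
  A system $\X$ is called \emph{implicational} if $\X\cong\Mod(\Sigma)$ for a
  finite theory $\Sigma$ over some finite set of attributes.
\end{definition}

Every implicational system is of finite type. The following finite version of
the description of model classes in~\cite{TV} allows us to work with
intersections instead of formulas.

\begin{lemma}\label{le:finite}
  If a system $\X\subseteq2^{\T_Y}$ of finite type contains $\T_Y$ and is closed
  under binary intersections, then $\X=\Mod(\Sigma)$ for a finite $\Sigma$.
\end{lemma}
\begin{proof}
  Let $W$ be the finite set of variables of a formula defining $\X$ and put
  $\mathcal{W}=\{M\cap W\mid M\in\X\}$. Then $M\in\X$ iff
  $(M+i)\cap W\in\mathcal{W}$ for all $i\in\Z$. By the assumptions,
  $\mathcal{W}$ is a closure system on $W$. If $\mathrm{cl}$ is its closure
  operator, we may take
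  $\Sigma=\{A\Rightarrow\mathrm{cl}(A)\mid A\subseteq W\}$.
\end{proof}

A \emph{semilattice operation} is a binary operation $\sqcap$ which is
associative, commutative, and idempotent. On an ordered set, we call it
\emph{monotone} if $C\leq C'$ implies $C\sqcap D\leq C'\sqcap D$. It need not be
the infimum with respect to $\leq$. Note that if $\top$ is its neutral element,
then $C\sqcap D=\top$ only for $C=D=\top$.

\begin{definition}\label{def:cond}
  A system $\X$ of finite type satisfies the \emph{component conditions} if
  \begin{enumerate}
  \item[(C1)] every component of $\X$ contains a constant, and
  \item[(C2)] $P(\X)$ has a monotone semilattice operation with a neutral element
    $\top$ such that the component $\top$ is a singleton or contains at least
    two constants.
  \end{enumerate}
\end{definition}

\begin{theorem}[necessity]\label{th:nec}
  An implicational system whose components are aperiodic satisfies the component
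  conditions.
\end{theorem}
\begin{proof}
  We may assume that the system is $\Mod(\Sigma)$. For components $C,D$, the set
  $\{M\cap N\mid M\in C,\ N\in D\}$ is a local image of the irreducible system
  $C\times D$. Hence it lies in a unique component, which we denote by
  $C\sqcap D$. The operation $\sqcap$ inherits the semilattice laws from $\cap$,
  and the component $\top$ containing $\T_Y$ is neutral. If a model $M$ witnesses
  $C\leq C'$ and $N\in D$, then $M\cap N$ witnesses $C\sqcap D\leq C'\sqcap D$.

  Since $C\sqcap C=C$, each component is closed under binary intersections.
  Intersecting the finitely many time shifts of a periodic $M\in C$ gives a
  constant in $C$. If $\top\neq\{\T_Y\}$, then $\top$ contains a periodic
  $M\neq\T_Y$, and the constant obtained from $M$ differs from $\T_Y$.
\end{proof}

\begin{example}\label{ex:crown}
  (a) The constraint ``it never rains on two consecutive days'' defines an
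  infinite irreducible system with exactly one constant. It is not
  implicational.

  (b) Suppose that exactly one of the attributes $a,b,c,d$ is present at each
  time and that the permitted changes are those from $a$ or $b$ to $c$ or $d$.
  There are four singleton components, ordered by $a,b<c,d$. If $c$ were neutral
  for a monotone semilattice operation, we would get
  $a\sqcap b\leq c\sqcap b=b$ and likewise $a\sqcap b\leq a$, which is
  impossible. The other three candidates fail symmetrically. Thus, the system is
  not implicational.

  (c) After deleting $d$, the system becomes implicational although its ordered
  set of components is not a lattice. Replacing $a,b,c$ by the rows
  $\{y,z\},\{y\},\emptyset$ gives the models of $\{z^0\}\Rightarrow\{y^0\}$,
  $\{y^1\}\Rightarrow\{y^0\}$, $\{z^1\}\Rightarrow\{z^0\}$, and
  $\{z^0,y^1\}\Rightarrow\{z^1\}$.
\end{example}

\section{Timed Graphs and Their Normal Form}\label{sec:normal}
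To prove the converse of Theorem~\ref{th:nec}, we need to define an intersection
of two walks. We shall keep what the walks have in common and fill the gaps by
standard detours through distinguished vertices. This is possible only if every
gap is long enough for its detour. In this section, we find a graph in which
that is the case.

A \emph{timed graph} $G$ is a finite directed graph, possibly with loops and
parallel edges, in which every edge $e$ has a positive integer \emph{length}
$|e|$. The length of a path is the sum of the lengths of its edges, and paths
may repeat edges. A \emph{run} is a set $\{e_n^{t_n}\mid n\in\Z\}$ such that
$e_{n+1}$ starts where $e_n$ ends and $t_{n+1}=t_n+|e_n|$. It \emph{visits} the
initial vertex of $e_n$ at time $t_n$. Runs are histories whose attributes are
the edges, and we denote their system by $\X_G$. Subdividing the edges shows
that $\X_G$ is of finite type. We use the following transformations.
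\begin{itemize}
\item \emph{Splicing.} Let $e\colon p\to q$ with $p\neq q$. To splice $e$ at
  $q$, delete $e$ and add an edge $ef\colon p\to r$ of length $|e|+|f|$ for every
  edge $f\colon q\to r$. Symmetrically, to splice $e$ at $p$, replace it by edges
  $fe$ for all $f$ ending in $p$.
\item \emph{Splitting off a loop $\ell$ at $p$.} Add a vertex $p'$. For every
  edge $f\colon r\to p$ other than $\ell$, add a copy $r\to p'$ of the same
  length. Replace $\ell$ by a loop $\ell'$ at $p'$ and an edge
  $\ell''\colon p'\to p$, both of length $|\ell|$.
\item \emph{Retiming.} Given integers $g(p)$, change the length of each
  $e\colon p\to q$ to $|e|+g(p)-g(q)$, provided that all these numbers are
  positive.
\end{itemize}

\begin{lemma}\label{le:moves}
  If $G'$ results from $G$ by one of the transformations, then
  $\X_{G'}\cong\X_G$.
\end{lemma}
\begin{proof}
  For splicing at $q$, each occurrence of $e$ in a run is followed by an edge
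  $f\neq e$. The pairs so formed are disjoint, and we merge each of them into
  $ef$. Splicing at $p$ is symmetric. For splitting, we turn a visit to $p$ into
  a visit to $p'$ exactly when the next edge is $\ell$. For retiming, we move
  each visit to $p$ from time $t$ to time $t-g(p)$. Each of these maps is a local
  bijection.
\end{proof}

Splicing never removes a loop. Moreover, if we splice $e$ at a vertex which has
a loop, then one of the added edges has the same ends as $e$. In that case, the
number of edges from one vertex to another never decreases.

\begin{definition}\label{def:hub}
  Let $P$ be a finite ordered set and $\top\in P$. A \emph{hub graph} over
  $\langle P,\top\rangle$ is a timed graph whose vertices include the elements of
  $P$, called \emph{hubs}, together with a map $c$ from vertices to $P$ which
  fixes the hubs and satisfies $c(p)\leq c(q)$ for every edge $p\to q$. In
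  addition, we require the following.
  \begin{enumerate}
  \item[(H1)] There are \emph{marked} edges $\tau_{CD}\colon C\to D$ of length
    $1$ for all hubs $C\leq D$, and marked edges $\alpha_p\colon c(p)\to p$ and
    $\omega_p\colon p\to c(p)$ for every non-hub $p$. We put
    $\mu_p=|\alpha_p|+|\omega_p|$ and $\mu=\max_p\mu_p$, with $\mu=0$ if all
    vertices are hubs.
  \item[(H2)] For every non-hub $p$, either all loops at $p$ are longer than
    $\mu_p$, or $p$ has exactly one loop and its length is less than $\mu_p$. In
    the latter case, the loop is called \emph{short}.
  \item[(H3)] Every unmarked edge which is not a loop is longer than $2\mu$.
  \item[(H4)] There is a vertex $v$ with $c(v)=\top$ whose only loop $\iota$ has
    length $1$, such that either (a) $v=\top$ and $c$ maps no other vertex to
    $\top$, or (b) $v$ is not a hub.
  \end{enumerate}
\end{definition}

\begin{theorem}[normal form]\label{th:normal}
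  Let $\X$ be a system of finite type in which every component contains a
  constant. Let $\top$ be a component which is a singleton or contains two
  constants. Then $\X\cong\X_G$ for a hub graph $G$ over
  $\langle P(\X),\top\rangle$.
\end{theorem}
\begin{proof}
  Represent $\X$ by a graph without parallel edges, with all lengths equal to
  $1$. Constants correspond to loops. In each component $C$, choose a loop
  $\tau_{CC}$ and identify its vertex with $C$. If $\top$ is a singleton, put
  $\iota=\tau_{\top\top}$. Otherwise, let $\iota$ be another loop in this
  component, which then lies at a non-hub. We transform the graph in four steps,
  using Lemma~\ref{le:moves}.

  \emph{Step 1: vertices without loops.} If $q$ has no loop, splice at $q$ all
  edges ending in $q$. Afterwards no edge ends in $q$, and we delete $q$ without
  changing the runs. Reachability among the remaining vertices is unchanged.
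  Repeat this until every vertex has a loop. Every remaining vertex $p$ lay on a
  cycle of the original graph, so it is mutually reachable with a unique hub
  $c(p)$. All edges $p\to q$ satisfy $c(p)\leq c(q)$, and the later steps
  preserve this.

  \emph{Step 2: marked edges.} Given edges $p\to q\to r$ with $p\neq q$, splicing
  the first one at $q$ creates an edge $p\to r$. Since numbers of edges no longer
  decrease, we can achieve that there is an edge $p\to r$ whenever $r$ is
  reachable from $p$. For each non-hub $p$, splice an edge $p\to c(p)$ at $c(p)$,
  which gives $p$ an additional loop. Then splice an edge $p\to c(p)$ at $p$,
  which leaves at least two edges $p\to c(p)$. Now choose and mark $\alpha_p$,
  $\omega_p$, and $\tau_{CD}$ for $C<D$, and mark the loops $\tau_{CC}$.

  Let $L$ bound the lengths of all $\tau_{CD}$ and put
  $g(C)=L\cdot|\{C'\mid C'<C\}|$. For $C<D$, we can increase $|\tau_{CD}|$ by one
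  by splicing $\tau_{CD}$ at $D$ and passing its name and mark to
  $\tau_{CD}\tau_{DD}$. We do so until
  \begin{align}
    |\tau_{CD}|=1+g(D)-g(C).\label{eqn:tau}
  \end{align}
  Marked edges are not spliced after this point.

  \emph{Step 3: short edges.} Call the present vertices \emph{old} and those
  added later \emph{new}. Let $N$ be the present value of $\mu$. We maintain two
  invariants.
  \begin{enumerate}
  \item[(I1)] Every vertex has a loop, every non-hub $p$ has marked edges
    $\alpha_p$ and $\omega_p$, and every old non-hub $p$ has an unmarked edge to
    $c(p)$.
  \item[(I2)] Every new vertex $p$ has exactly one loop, whose length is at most
    $N$ and less than $\mu_p$. Every edge between distinct new vertices leads from
    the one added earlier to the one added later.
  \end{enumerate}
  We use two procedures, lengthening and extraction.

  \emph{Lengthening} repeatedly takes a shortest unmarked edge which is not a
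  loop and splices it, as long as its length is at most $2\mu+\max g$ for the
  current value of $\mu$. If exactly one end of the edge is new, we splice at that
  end. Otherwise, we splice at the terminal vertex. The procedure stops because
  each edge is replaced by finitely many longer ones, and it preserves (I1). If
  the spliced edge has an old end, so do all the added edges. If it leads from a
  new $p$ to a new $q$, then the added edges lead from $p$ to an old vertex, to
  $q$, or to a vertex added after $q$. Thus, (I2) is preserved.

  \emph{Extraction} applies to a loop $\ell$ with $|\ell|\leq N$ at an old
  non-hub $p$. First, splice an unmarked edge $p\to c(p)$ at $c(p)$, so that $p$
  has a loop other than $\ell$. Second, split off $\ell$, put $c(p')=c(p)$, and
  mark the copy of $\alpha_p$ as $\alpha_{p'}$. If $\ell=\iota$, pass this name to
  $\ell'$. Third, splice an unmarked edge $e\colon p\to c(p)$ at $p$ and mark
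  $\ell''e$ as $\omega_{p'}$. Both splicings take place at vertices with loops, so
  (I1) is preserved. They add only edges with an old end. Apart from $\ell'$, the
  only edges between new vertices added by the splitting lead from earlier
  vertices to $p'$. Since $|\ell'|<|\omega_{p'}|$, (I2) is preserved as well.

  We perform lengthening, then one extraction if any is possible, and repeat. By
  (I2), the loops at distinct new vertices yield distinct runs with a period at
  most $N$. The number of such runs is finite and is the same in all the graphs,
  since their systems are recodings of $\X$. Hence there are only finitely many
  extractions, and the process stops after a lengthening. At that moment, all
  loops at an old non-hub $p$ are longer than $N\geq\mu_p$. Together with (I2),
  this gives (H2).

  \emph{Step 4: retiming.} Retime the graph by $p\mapsto g(c(p))$. Loops and the
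  edges $\alpha_p,\omega_p$ keep their lengths. By~\eqref{eqn:tau}, each
  $\tau_{CD}$ gets length $1$. Every other edge loses at most $\max g$ and remains
  longer than $2\mu$. So all lengths are positive and (H1)--(H3) hold.

  If the component $\top$ is not a singleton, then $\iota$ has been extracted
  because $1\leq N$, and (H4b) holds. Otherwise, $c$ has at no stage mapped
  another vertex to $\top$. Thus there have never been edges $\top\to q\to\top$
  with $q\neq\top$, no loop has been added at $\top$, and (H4a) holds.
\end{proof}

\section{Characterization of Implicational Systems}\label{sec:char}
We now construct the new attributes. Until the end of the proof of
Theorem~\ref{th:hub}, let $G$ be a hub graph over $\langle P,\top\rangle$ and let
$\sqcap$ be a monotone semilattice operation on $P$ with neutral element $\top$.

The \emph{skeleton} of $G$ is the subgraph $K$ with vertices $H=P\cup\{v\}$ whose
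edges are all $\tau_{CD}$ and, in case (H4b), also $\iota$, $\alpha_v$, and
$\omega_v$. A run is \emph{idle} on an interval $[s,t]$ if it contains $\iota^u$
for all integers $s\leq u<t$. The run which is idle everywhere will play the role
of the greatest model. We begin with the runs of the skeleton.

\begin{lemma}\label{le:skel}
  There is a recoding $\Psi\colon\X_K\to2^{\T_H}$ which maps the everywhere idle
  run to $\T_H$ and has the following property. For all $\xi,\eta\in\X_K$, there
  is $\zeta\in\X_K$ such that $\Psi(\zeta)=\Psi(\xi)\cap\Psi(\eta)$ and
  \begin{enumerate}
  \item[\rm(S1)] $\iota^t\in\zeta$ iff $\iota^t\in\xi$ and $\iota^t\in\eta$;
  \item[\rm(S2)] if one of $\xi,\eta$ contains $e^t$, and the other contains $e^t$
    or is idle on $[t,t+|e|]$, then $e^t\in\zeta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In case (H4b), extend $\sqcap$ to $H$ by making $v$ a new neutral element. In
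  both cases, $v$ is neutral in $H$ and $c\colon H\to P$ preserves $\sqcap$. For
  $\xi\in\X_K$, let the \emph{label} $\hat\xi(t)$ be the vertex visited at time
  $t$, or $\top$ if $t$ is an interior time of an occurrence of $\alpha_v$ or
  $\omega_v$.

  In case (H4a), $\xi\mapsto\hat\xi$ is a bijection onto the non-decreasing
  sequences in $P$. In case (H4b), put $a_0=|\alpha_v|$ and $b_0=|\omega_v|$. Then
  $\xi\mapsto\hat\xi$ is a bijection onto the sequences $w\colon\Z\to H$ such that
  \begin{itemize}
  \item $c\circ w$ is non-decreasing;
  \item if $w(t)=v$, then $c\circ w$ equals $\top$ on $[t-a_0,t+b_0]$;
  \item if $w(s)=w(t)=v$ and $0<t-s<a_0+b_0$, then $w$ equals $v$ on $[s,t]$.
  \end{itemize}
  Indeed, the run is recovered by using $\iota$ within each maximal interval of
  labels $v$, placing $\alpha_v$ before and $\omega_v$ after the interval, and
  using the edges $\tau_{CD}$ elsewhere.

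  In both cases, the label sequences are closed under pointwise $\sqcap$, because
  $\sqcap$ is monotone on $P$ and has the value $v$ only if both arguments are
  $v$. Let $\zeta$ be the run with $\hat\zeta=\hat\xi\sqcap\hat\eta$ and define
  \[
    \Psi(\xi)=\{d^t\in\T_H\mid d\sqcap\hat\xi(t)=d\}.
  \]
  This is a recoding which turns $\sqcap$ into $\cap$ and maps the everywhere idle
  run to $\T_H$. A run contains $\iota^t$ iff its labels at $t$ and $t+1$ are $v$,
  which gives (S1).

  For (S2), assume by symmetry that $e^t\in\xi$. The hypothesis implies that
  $\hat\zeta$ and $\hat\xi$ agree on $[t,t+|e|]$. This proves the claim in case
  (H4a). In case (H4b), it proves the claim for $e\in\{\iota,\alpha_v,\omega_v\}$,
  since these edges are recognized by two successive labels $v$, by a change of
  the label to $v$, and by a change from $v$, respectively. Finally, let
  $e=\tau_{CD}$. Then $e^t\in\zeta$ unless $[t,t+1]$ lies within an occurrence of
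  $\alpha_v$ or $\omega_v$ in $\zeta$. In that event, $\zeta$ visits $v$ at a time
  in $[t+1-b_0,t+a_0]$, and hence so does $\xi$. This is impossible because $\xi$
  visits hubs at times $t$ and $t+1$.
\end{proof}

Next, we describe each run of $G$ as a run of the skeleton with additional
information. Vertices outside $H$ are called \emph{outer}. For an outer $p$, put
$h(p)=c(p)$, $a(p)=|\alpha_p|$, and $b(p)=|\omega_p|$. For $p\in H$, put $h(p)=p$
and $a(p)=b(p)=0$. An edge is called \emph{long} if it is neither marked nor a
short loop.

\begin{lemma}\label{le:detour}
  For every long edge $e\colon p\to q$, there is a non-empty path $\pi_e$ in $K$
  from $h(p)$ to $h(q)$ which has length $|e|-b(p)-a(q)$ and does not use $\iota$.
\end{lemma}
\begin{proof}
  Put $C=c(p)$ and $D=c(q)$. If $e$ is a loop, then $p\neq v$ and
  $\tau_{CC}\neq\iota$ by (H4). The required length is positive, by (H2) if $p$ is
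  outer, and we repeat $\tau_{CC}$.

  If $e$ is not a loop, take $\tau_{CD}$. In case (H4b), precede it by $\omega_v$
  if $p=v$ and follow it by $\alpha_v$ if $q=v$. The length of this path plus
  $b(p)+a(q)$ is at most $2\mu+1\leq|e|$. We pad the path to the required length
  with $\tau_{CC}$ or $\tau_{DD}$. In case (H4a), at most one of $C,D$ is $\top$,
  so $\iota$ can be avoided. In case (H4b), none of the edges used is $\iota$.
\end{proof}

We fix such paths $\pi_e$ and introduce the following notions.

\begin{definition}
  A \emph{feature} is a symbol $p^t$ with $p$ an outer vertex, or a symbol $e^t$
  with $e$ a long edge, where $t\in\Z$. Each feature has a \emph{body}, which is an
  interval, and a \emph{pattern}, which is a path in $K$ placed on that interval.
  \begin{itemize}
  \item The body of $p^t$ is $[t-a(p),t+b(p)]$, and its pattern repeats
    $\tau_{c(p)c(p)}$.
  \item For $e\colon p\to q$, the body of $e^t$ is $[t+b(p),t+|e|-a(q)]$, and its
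    pattern is $\pi_e$. Its \emph{ends} are those of $p^t$ and $q^{t+|e|}$ whose
    vertex is outer.
  \end{itemize}
  The \emph{span} of a feature is the union of its body and the bodies of its ends,
  if it has any. Two intervals \emph{overlap} if they share some $[u,u+1]$.
\end{definition}

Spans are intervals, bodies have positive length, and no pattern uses $\iota$. For
$x\in\X_G$, let $F(x)$ consist of the features $p^t$ such that $x$ visits $p$ at
time $t$ and of the features $e^t\in x$.

A \emph{stay} of $x$ is a maximal sequence of visits to an outer vertex $p$ in
which successive visits are joined by the short loop at $p$. It may consist of one
visit, and it may be infinite. Its \emph{block} is the union of the bodies of its
visits. By (H2), successive bodies overlap, so a stay from time $s$ to time $t$ has
the block $[s-a(p),t+b(p)]$. Now consider an occurrence in $x$ of an edge
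$p\to q$ which is not a short loop at an outer vertex. Its first $b(p)$ time units
lie in the block of the stay which it leaves, and its last $a(q)$ units lie in the
block of the stay which it enters. What remains is the whole edge if it belongs to
$K$, the body if the edge is long, and nothing otherwise. Consequently,
\begin{align}
  \parbox{0.85\textwidth}{the blocks of the stays of $x$, the bodies of its long
    edges, and the intervals of its edges from $K$ cover the time axis without
    overlaps.}
  \label{eqn:tiles}
\end{align}
The edges of $x$ from $K$, together with the patterns of all features in $F(x)$,
therefore form a run of $K$. We call it the \emph{shadow} of $x$ and denote it by
$\sh(x)$. Both $\sh$ and $F$ are local.

\begin{lemma}\label{le:descr}
  The map $x\mapsto\langle\sh(x),F(x)\rangle$ is a bijection from $\X_G$ onto the
  pairs $\langle\xi,F\rangle$, where $\xi\in\X_K$ and $F$ is a set of features,
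  such that
  \begin{enumerate}
  \item[\rm(D1)] $\xi$ contains the pattern of every feature in $F$;
  \item[\rm(D2)] $F$ contains the ends of every $e^t\in F$;
  \item[\rm(D3)] any two distinct features in $F$ with overlapping bodies have the
    form $p^s$ and $p^{s+n|\ell|}$, where $n\geq1$ and $\ell$ is a short loop at
    $p$, and $F$ contains $p^{s+j|\ell|}$ for all $0<j<n$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The pair of a run satisfies (D1) and (D2) by definition. It satisfies (D3)
  because, by~\eqref{eqn:tiles}, distinct features with overlapping bodies belong
  to the same stay.

  Conversely, let $\langle\xi,F\rangle$ satisfy the conditions. For each outer $p$,
  partition the features $p^t\in F$ into maximal arithmetic progressions whose
  difference is the length of the short loop at $p$, or into singletons if there is
  no such loop. The block of a progression is the union of the bodies of its
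  members. By (D3), no two of these blocks and of the bodies of long edges in $F$
  overlap. By (D1), each of these intervals is a union of whole edges of $\xi$.
  Hence, together with the intervals of the remaining edges of $\xi$, they cover
  the time axis without overlaps.

  Let $e^s\in F$ start at an outer vertex $p$. By (D2), $p^s\in F$. It is the last
  member of its progression, since the body of a next member would overlap the body
  of $e^s$. No other long edge in $F$ starts at $p^s$, since its body would overlap
  that of $e^s$ too. The symmetric statements hold for long edges ending at outer
  vertices.

  Define $x$ as follows. Take the remaining edges of $\xi$ and the long edges in
  $F$, and join successive members of each progression by the short loop. If a
  progression at $p$ has a first member at which no long edge in $F$ ends, precede
  it by $\alpha_p$. If it has a last member at which no long edge in $F$ starts,
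  follow it by $\omega_p$. Consider a boundary between two consecutive intervals of
  the cover. Either it separates a long edge from the progression containing one of
  its ends, or the parts of $x$ on its two sides meet there, at the vertex visited
  by $\xi$. Thus $x$ is a run, with $F(x)=F$ and $\sh(x)=\xi$.

  Finally, the stays of any run $x$ are exactly the progressions of $F(x)$, because
  successive members of a progression have overlapping bodies. So the construction
  applied to $\langle\sh(x),F(x)\rangle$ returns $x$, which proves injectivity.
\end{proof}

We use the features as attributes. A feature is declared present if it occurs in
the run, or if the shadow is idle wherever the feature would take place.

\begin{theorem}\label{th:hub}
  $\X_G$ is implicational.
\end{theorem}
\begin{proof}
  For $x\in\X_G$, let $I(x)$ be the set of features on whose span $\sh(x)$ is idle,
  and put
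  \[
    \Phi(x)=\Psi(\sh(x))\cup F(x)\cup I(x).
  \]
  This is a local map to $2^{\T_Y}$, where $Y$ consists of all vertices and all
  long edges of $G$. Since $\Phi(x)\cap\T_H=\Psi(\sh(x))$, the value $\Phi(x)$
  determines $\sh(x)$ and hence $I(x)$. Patterns are non-empty and avoid $\iota$,
  so $F(x)\cap I(x)=\emptyset$ and $\Phi(x)$ determines $F(x)$ as well. By
  Lemma~\ref{le:descr}, $\Phi$ is a recoding. It maps the everywhere idle run to
  $\T_Y$. By Lemma~\ref{le:finite}, it remains to show that its image is closed
  under binary intersections.

  Take $x_1,x_2\in\X_G$ and write $F_i=F(x_i)$ and $I_i=I(x_i)$. Let $\zeta$ be
  given by Lemma~\ref{le:skel} for $\sh(x_1)$ and $\sh(x_2)$, and put
  \[
    F=(F_1\cap F_2)\cup(F_1\cap I_2)\cup(I_1\cap F_2).
  \]
  We check that $\langle\zeta,F\rangle$ satisfies (D1)--(D3). The pattern of a
  feature in $F$ is contained in one of the two shadows, and the other shadow
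  contains it or is idle on its body. Thus (D1) follows from (S2). Each of the sets
  $F_i$ and $I_i$ contains the ends of its long edges, which gives (D2).

  For (D3), let distinct $f,f'\in F$ have overlapping bodies. For each $i$, both lie
  in $F_i\cup I_i$. It cannot happen that one lies in $F_i$ and the other in $I_i$,
  for then $\sh(x_i)$ would use both $\iota$ and another edge on a common unit
  interval. So for each $i$ we have $f,f'\in F_i$ or $f,f'\in I_i$, and the first
  alternative holds for at least one $i$. By (D3) for that $x_i$, the two features
  are $p^s$ and $p^{s+n|\ell|}$. Let $0<j<n$. If $f,f'\in F_i$, then
  $p^{s+j|\ell|}\in F_i$ by (D3) for $x_i$. If $f,f'\in I_i$, then
  $p^{s+j|\ell|}\in I_i$, since its span is contained in the union of the
  overlapping bodies of $f$ and $f'$. Hence $p^{s+j|\ell|}\in F$.

  By Lemma~\ref{le:descr}, there is a run $x$ with $\sh(x)=\zeta$ and $F(x)=F$. By
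  (S1), we have $I(x)=I_1\cap I_2$, and so
  \[
    F(x)\cup I(x)=(F_1\cup I_1)\cap(F_2\cup I_2).
  \]
  Together with the choice of $\zeta$, this yields
  $\Phi(x)=\Phi(x_1)\cap\Phi(x_2)$.
\end{proof}

We can now state the main result.

\begin{theorem}[characterization]\label{th:main}
  Let $\X$ be a system of finite type whose components are aperiodic. Then $\X$ is
  implicational iff it satisfies the component conditions {\rm(C1)} and {\rm(C2)}.
\end{theorem}
\begin{proof}
  The only-if part is Theorem~\ref{th:nec}. For the if-part, apply
  Theorem~\ref{th:normal} to the component $\top$ from (C2), and then
  Theorem~\ref{th:hub}.
\end{proof}

\begin{corollary}\label{co:irr}
  An irreducible system of finite type with more than one history is implicational
  iff it contains at least two constants.
\end{corollary}
\begin{proof}
  Under either assumption, the system contains a constant, so its only component is
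  aperiodic and Theorem~\ref{th:main} applies.
\end{proof}

\begin{remark}
  (a) The component conditions can be checked by a finite search in a graph
  representing $\X$, and our construction of the recoding and the theory is
  effective.

  (b) Without a neutral element, one constant is enough: an irreducible system $\X$
  of finite type has a local semilattice operation iff it contains a constant. If
  the operation exists, its value on all time shifts of a periodic history is a
  constant. Conversely, add an isolated loop to a graph representing $\X$ and
  declare the new component neutral. By Theorem~\ref{th:main}, $\X$ can be recoded
  to a component of some $\Mod(\Sigma)$, and this component is closed under binary
  intersections by the proof of Theorem~\ref{th:nec}.

  (c) Aperiodicity cannot be dropped from Theorem~\ref{th:main}. The models of
  $\{y^0\}\Rightarrow\{y^2\}$ and $\{y^2\}\Rightarrow\{y^0\}$ have a component of
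  period $2$, which violates (C1).
\end{remark}

Periodic components disappear if the unit of time is enlarged. For $k\geq1$, let
$\X^{[k]}$ be the system obtained by merging every $k$ consecutive rows into one,
i.e., by replacing $y^{kt+j}$ with $\langle y,j\rangle^t$ for $0\leq j<k$. We use
the following standard facts about systems of finite type~\cite{LM}. If $d$ is a
common multiple of the periods of the components, then all components of
$\X^{[d]}$ are aperiodic. If all components $C$ of $\X$ are aperiodic, then the
components of $\X^{[m]}$ are the systems $C^{[m]}$, which are aperiodic and ordered
in the same way. Moreover, unless such a $C$ is a singleton, $C^{[m]}$ has at least
two constants for all large $m$.

\begin{corollary}\label{co:coarse}
  Let $\X$ be any system of finite type and let $d$ be the least common multiple of
  the periods of its components. The following statements are equivalent:
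  \begin{enumerate}
  \item[\rm(i)] $\X^{[k]}$ is implicational for some $k$;
  \item[\rm(ii)] $P(\X^{[d]})$ has a monotone semilattice operation with a neutral
    element;
  \item[\rm(iii)] $\X^{[dm]}$ is implicational for all sufficiently large $m$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  If $\X^{[k]}\cong\Mod(\Sigma)$ for a finite $\Sigma$, then
  $\X^{[dk]}\cong\Mod(\Sigma)^{[d]}$, which is implicational by
  Lemma~\ref{le:finite}. Since $P(\X^{[dk]})$ is isomorphic to $P(\X^{[d]})$,
  Theorem~\ref{th:nec} gives (ii). If (ii) holds, then $\X^{[dm]}$ satisfies the
  component conditions for all large $m$, and Theorem~\ref{th:main} gives (iii).
  Clearly, (iii) implies (i).
\end{proof}

For instance, the system from Example~\ref{ex:crown}(b) is not implicational for
any unit of time.

\section{Growth Rates and Predictive Theories}\label{sec:growth}
We now determine the growth rates of irreducible model classes, first for all
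finite theories and then for the predictive ones. Let $\lambda>1$ be a Perron
number and fix a primitive integer $n\times n$ matrix $Q$ with spectral radius
$\lambda$. We may assume $n\geq2$, because the $1\times1$ matrix $(\lambda)$ can be
replaced by the $\lambda\times\lambda$ matrix of ones. There are a positive row
eigenvector $\mathbf{l}$ and a positive column eigenvector $\mathbf{r}$ for
$\lambda$ such that
\begin{align}
  \lambda^{-k}Q^k\to\mathbf{r}\mathbf{l}\quad\text{as }k\to\infty.
  \label{eqn:PF}
\end{align}

\begin{theorem}\label{th:perron}
  The growth rates of irreducible systems $\Mod(\Sigma)$ with $\Sigma$ finite are
  exactly the Perron numbers.
\end{theorem}
\begin{proof}
  Such a system contains a constant. It is thus represented by a graph with a
  primitive adjacency matrix, and its growth rate is a Perron number. The rate $1$
  is attained by $\{\emptyset\Rightarrow\{y^0\}\}$ over one attribute.

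  For $\lambda>1$, by~\eqref{eqn:PF} there is $k$ such that $R=Q^{k+1}-Q^k$ is
  positive. Consider the timed graph on $\{1,\dots,n\}$ with a loop of length $1$
  at each vertex and with $R_{pq}$ further edges $p\to q$ of length $k+1$.
  Subdivide its edges into edges of length $1$. Assign $\mathbf{r}_q$ to the vertex
  $q$, and $\lambda^{-j}\mathbf{r}_q$ to each subdividing vertex lying $j$ steps
  before $q$. Since $\mathbf{r}+\lambda^{-k}R\mathbf{r}=\lambda\mathbf{r}$, this is
  a positive eigenvector with eigenvalue $\lambda$. The system of walks is
  irreducible, has growth rate $\lambda$, and has at least two constants. It is
  implicational by Corollary~\ref{co:irr}.
\end{proof}

Predictive theories are subject to an additional restriction.

\begin{lemma}\label{le:gap}
  If $\Sigma$ is finite and predictive and $\Mod(\Sigma)$ is irreducible, then the
  growth rate of $\Mod(\Sigma)$ is at least $2$.
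\end{lemma}
\begin{proof}
  If $M$ is a model, then so is $M'=M\cup\{y^t\in\T_Y\mid t>0\}$. Indeed, let
  $A\Rightarrow B\in\Sigma$ and $A+i\subseteq M'$. If no time point in $A+i$ is
  positive, then $A+i\subseteq M$ and so $B+i\subseteq M$. Otherwise, all time
  points in $B+i$ are positive.

  Both $\T_Y$ and $\emptyset$ are models. Since the system is irreducible and of
  finite type, some model $M$ has full rows at all sufficiently early times and
  empty rows at all sufficiently late times. Shift $M$ so that its first row
  different from $Y$ is at time $0$. Then $M'$ differs from $\T_Y$ exactly at time
  $0$. The models $\bigcap_{t\in S}(M'+t)$ for $S\subseteq\{1,\dots,m\}$ give $2^m$
  distinct blocks of $m$ rows.
\end{proof}

To show that there is no other restriction, we need to decompose large powers of
$\lambda$ into summands of nearly equal size. Below, $\eps$ ranges over the row
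vectors in $\{0,1\}^n$.

\begin{lemma}\label{le:cube}
  There are integer row vectors $\mathbf{m}$, with $\mathbf{m}\mathbf{r}$
  arbitrarily large, which have the following property. If $\mathbf{u}$ is an
  integer row vector with $\mathbf{u}\mathbf{r}>0$, then for all large $k$ the
  number $\lambda^k\mathbf{u}\mathbf{r}$ is a sum of numbers of the form
  $(\mathbf{m}+\eps)\mathbf{r}$, with repetitions allowed.
\end{lemma}
\begin{proof}
  Take a large $\theta>0$ such that no coordinate of $\theta\mathbf{l}$ is an
  integer, and obtain $\mathbf{m}$ by rounding the coordinates down. Put
  $j_k=\lfloor\lambda^k\mathbf{u}\mathbf{r}/\theta\rfloor$. By~\eqref{eqn:PF}, we
  have $\mathbf{u}Q^k/j_k\to\theta\mathbf{l}$. Hence, for large $k$, all coordinates
  of $\mathbf{u}Q^k-j_k\mathbf{m}$ are integers between $0$ and $j_k$. So
  $\mathbf{u}Q^k$ is a sum of $j_k$ vectors of the form $\mathbf{m}+\eps$, and it
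  suffices to multiply by $\mathbf{r}$.
\end{proof}

\begin{theorem}\label{th:pred}
  The growth rates of irreducible systems $\Mod(\Sigma)$ with $\Sigma$ finite and
  predictive are exactly the Perron numbers $\lambda\geq2$.
\end{theorem}
\begin{proof}
  No other rates occur, by Theorem~\ref{th:perron} and Lemma~\ref{le:gap}. The rate
  $2$ is attained by $\{\{y^0\}\Rightarrow\{y^0\}\}$ over one attribute. Let
  $\lambda>2$. Choose $\mathbf{m}$ by Lemma~\ref{le:cube} so that
  $\rho=\mathbf{m}\mathbf{r}$ satisfies
  $(\lambda-2)\rho>\sum_\eps\eps\mathbf{r}$.

  Each attribute $y$ will have a \emph{type} $\eps(y)\in\{0,1\}^n$ and the
  \emph{weight} $\rho+\eps(y)\mathbf{r}$. Apply Lemma~\ref{le:cube} to all vectors
  $\eps\neq0$ and to $\mathbf{m}Q-2\mathbf{m}-\sum_\eps\eps$, with a common large
  $k$, and introduce one attribute for each summand. We get disjoint finite sets of
  attributes $Y_\eps$ of total weight $\lambda^k\eps\mathbf{r}$, where
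  $Y_0=\emptyset$, and a further set $Y_*$, such that the union $Y$ of all these
  sets has total weight $\lambda^k(\lambda-2)\rho$. The members of $Y_\eps$ may have
  any types. Note that $|Y|\geq2$.

  Write $Y^t=\{y^t\mid y\in Y\}$ and let $\Sigma$ consist of the following
  predictive formulas, where $y,z\in Y$:
  \begin{align*}
    \{z^0,y^0\}&\Rightarrow Y^0 &&\text{for } z\neq y,\\
    \{z^{-j},y^0\}&\Rightarrow Y^0 &&\text{for } 0<j<k,\\
    \{z^{-k},y^0\}&\Rightarrow Y^0 &&\text{for } y\notin Y_{\eps(z)},\\
    Y^{-k}\cup\{y^0\}&\Rightarrow Y^0.
  \end{align*}
  The models are the histories in which every row is $\emptyset$, $Y$, or a
  singleton, and every singleton row $\{y\}$ satisfies the following: the $k-1$
  preceding rows are empty, and the row before them is either empty or a singleton
  $\{z\}$ with $y\in Y_{\eps(z)}$.

  Let the \emph{state} of a model at time $t$ be $o$ if the rows at times
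  $t-k+1,\dots,t$ are empty. Otherwise, let it be $\langle S,j\rangle$, where $S$ is
  the last non-empty one of these rows and $t-j$ is its time. This recodes
  $\Mod(\Sigma)$ onto the walks in the graph with the following edges:
  \begin{itemize}
  \item from every state to $\langle Y,0\rangle$;
  \item from $\langle S,j\rangle$ to $\langle S,j+1\rangle$ if $j<k-1$, and to $o$
    if $j=k-1$;
  \item from $\langle\{z\},k-1\rangle$ to $\langle\{y\},0\rangle$ for all
    $y\in Y_{\eps(z)}$;
  \item from $o$ to $o$ and to $\langle\{y\},0\rangle$ for all $y\in Y$.
  \end{itemize}
  The graph is strongly connected, so $\Mod(\Sigma)$ is irreducible. It remains to
  find a positive eigenvector for $\lambda$. The numbers
  $\gamma_j=\rho\,(1+\lambda^j(\lambda-2))/(\lambda-1)$ satisfy $\gamma_0=\rho$ and
  $\lambda\gamma_j=\rho+\gamma_{j+1}$. Put $\delta(Y)=0$ and
  $\delta(\{z\})=\eps(z)\mathbf{r}$, and define
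  \[
    w(S,j)=\gamma_j+\lambda^j\delta(S),\qquad w(o)=\gamma_k.
  \]
  Then $w(Y,0)=\rho$, and $w(\{y\},0)$ is the weight of $y$. The sum of $w$ over
  the successors of $\langle S,j\rangle$ is
  \[
    \rho+\gamma_{j+1}+\lambda^{j+1}\delta(S)=\lambda w(S,j),
  \]
  where for $j=k-1$ and $S=\{z\}$ we use that $Y_{\eps(z)}$ has total weight
  $\lambda^k\delta(S)$. The sum over the successors of $o$ is
  $\rho+\gamma_k+\lambda^k(\lambda-2)\rho=\lambda\gamma_k$. Thus the growth rate is
  $\lambda$.
\end{proof}

\begin{example}
  The constraint on wet and dry spells from the introduction defines an
  irreducible system. Since a spell may have any length from $2$ on, its growth rate
  $\lambda$ satisfies $\sum_{j\geq2}\lambda^{-j}=1$, i.e.,
  $\lambda=(1+\sqrt5)/2<2$. By Lemma~\ref{le:gap}, this system cannot be recoded
  onto the models of a finite predictive theory, although it can be recoded onto
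  the models of~\eqref{eqn:spells}.
\end{example}

\section{Conclusion}\label{sec:concl}
We have shown that, for irreducible constraints of finite type, the if-then form
of temporal attribute implications is almost entirely a matter of the choice of
attributes. Two constant histories suffice for a reversible recoding onto the
models of a finite theory. We have extended the characterization to all systems of
finite type with aperiodic components and, up to a change of the unit of time, to
all systems of finite type. We have also found the growth rates of irreducible
model classes of finite theories and of finite predictive theories.

Three problems are not settled here. We have no characterization, at the original
unit of time, of reducible implicational systems having a component of period
greater than $1$. For predictive theories, we have determined the growth rates of
irreducible model classes but not the classes themselves up to recoding. Finally,
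our construction makes no attempt to keep the number of attributes small, and it
would be useful to know how many are needed.

\end{document}
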